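# STATISTICAL CONDITIONING OF CONVEX MINIMAX STOCHASTIC PROBLEMS WITH LAW INVARIANT AMBIGUITY

Claude

*Autonomous unpublished manuscript*

Shapiro and Kleywegt suggested that hedging against a set of distributions may leave a stochastic program better conditioned. We study the statistical form of this question for bounded convex costs in $n$ variables, Lipschitz in an arbitrary norm, and for law invariant neighborhoods of a distribution that is observed $N\ge n$ times. The best accuracy that can be guaranteed is governed by one function $\Delta$, the largest gain that a hint can extract from a fair gamble. For neighborhoods given by any family of divergence constraints, which includes spectral risk measures, and $N\le n^2$, this accuracy is $\Delta(n/N)$ up to absolute constants, and sample average approximation attains it. If the densities are also bounded in $L^2$, the order is $\Delta(n/N)+N^{-1/2}$ for all $N\ge n$. For arbitrary law invariant neighborhoods and $N\le n^{3/2}$, it is $\Delta(n/N)$ up to a factor logarithmic in $N/n$. In particular, the ball of a finite divergence function improves on the expected value rate $\sqrt{n/N}$ in high dimensions if and only if the function is differentiable and superquadratic.

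*Keywords:* Stochastic programming; Min–max optimization; Conditioning; Law invariant risk measures; Sample complexity; Sample average approximation

## 1 INTRODUCTION

Consider the min–max stochastic problem

$$v:=\min_{x\in S}\Big\{f(x):=\sup_{\mu\in\mathcal A(P)}\mathbb E_\mu[\phi(x,\omega)]\Big\},\tag{1.1}$$

where $S\subset\mathbb R^n$ and $\mathcal A(P)$ is a neighborhood of a distribution $P$ known only through a sample of size $N$. Shapiro and Kleywegt [18] showed that a convex min–max problem is, under regularity conditions, equivalent to an expected value problem for a worst distribution. They also remarked that the min–max formulation appears to be better conditioned, and left this open.

As in Shapiro, Homem-de-Mello and Kim [17], we measure conditioning by the sample size that a problem requires. The costs are assumed bounded, convex and Lipschitz in some norm. For the expected value problem, where $\mathcal A(P)=\{P\}$, accuracy $\varepsilon$ then takes about $n\varepsilon^{-2}$ observations in the worst case [1,19].

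Work on (1.1) has mostly quantified the statistical price of robustness. Duchi and Namkoong [10] found the optimal exponent of $N$ for Cressie–Read balls, and Aigner-Horev, Rosenberg and Weiss [2] treat these balls for binary classifiers. Li [14] studies estimation of the worst expected value for general divergences. Bounds for risk averse problems are given in [3,12]. A benefit in the dimension, or a faster rate, is known under additional structure, such as Euclidean geometry [7,13], a growth condition [9], or smooth losses of linear scores with transport balls [5]. To our knowledge, no earlier result determines the dependence on $n$ for general convex costs and general law invariant neighborhoods.

We show that this dependence is described by a quantity involving neither $S$ nor $\phi$. A decision maker facing a loss $Y$ is offered a fair gamble, together with a hint of strength $\tau$ about its outcome. Let $\Delta(\tau)$ be the largest possible reduction of the worst expected loss. For neighborhoods defined by divergence constraints and $n\le N\le n^2$, the optimal accuracy is $\Delta(n/N)$ up to absolute constants, and sample average approximation (SAA) achieves it (Theorem 3.1, which also treats larger $N$). For every law invariant neighborhood and $n\le N\le n^{3/2}$, another estimator gives the same conclusion up to a logarithmic factor (Theorem 4.1).

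The expected value problem has $\Delta(\tau)=\sqrt\tau/2$, and min–max problems can do polynomially better. For example, the mean–Gini criterion needs of the order of $n\varepsilon^{-3/2}+\varepsilon^{-2}$ observations, and no spectral criterion has a smaller exponent in the first term. We also determine which finite divergence functions give an improvement (Theorem 5.1). No smoothness or strong convexity of $\phi$ is used.

The mechanism is the saddle point of [18]. One distribution is nearly worst for all nearly optimal decisions. When gambles are costly, this forces the losses of all these decisions to be nearly monotone functions of one random variable, and such functions can be estimated at a rate free of $n$.

Several tools come from elsewhere. Describing rates by a modulus goes back to Donoho and Liu [8], and the lower bounds use the methods of Assouad and Le Cam (see [20]). Splitting a convex cost into an affine part and a nonnegative remainder is taken from Carmon, Livni and Yehudayoff [7]. Matching inversions is a device of monotonicity testing (e.g., [4]). Section 4 uses averaged posteriors as in [21] and an information argument in the spirit of [15].

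## 2 MIN–MAX PROBLEMS AND FAIR GAMBLES

In this section we define $\Delta$ and derive lower bounds. We make the following assumptions throughout.

(A1) The set $S\subset\mathbb R^n$ is nonempty, convex and compact, and has diameter at most 1 in some norm.

(A2) The function $\phi:S\times\Omega\to[0,1]$ is measurable in $\omega$, and is convex and 1-Lipschitz in $x$ for that norm.

We write $Z_x:=\phi(x,\cdot)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Definition 2.1** A *law invariant rule* is a nonempty set of laws of nonnegative random variables with mean one. Random variables $\zeta$ with these laws are called *admissible*, and every conditional expectation of an admissible variable is required to be admissible. The set $\mathcal A(P)$ consists of the measures having an admissible density with respect to $P$. The rule is of *divergence type* if admissibility means

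$$\zeta\ge0,\qquad \mathbb E\zeta=1,\qquad \mathbb E\Phi_i(\zeta)\le\rho_i\quad\text{for all }i,$$

for a finite or infinite family of numbers $\rho_i\ge0$ and convex lower semicontinuous functions $\Phi_i:\mathbb R_+\to\mathbb R\cup\{+\infty\}$ with $\Phi_i(1)=0$.

See [16] for such sets and their relation to coherent risk measures. Put $\mathcal R(Z):=\sup\mathbb E[\zeta Z]$, the supremum being over admissible $\zeta$, so that $f(x)=\mathcal R(Z_x)$. Since $\zeta$ may be replaced by $\mathbb E[\zeta|Z]$, the value depends only on the law $F$ of $Z$, and we also write $\mathcal R(F)$. The functional $\mathcal R$ is monotone and sublinear, commutes with adding constants, and satisfies

$$\mathcal R(\mathbb E[Z|\mathcal G])\le\mathcal R(Z).\tag{2.1}$$

For rules of divergence type, mixtures of admissible laws are admissible. Hence for probabilities $p_j$,

$$\mathcal R\Big(\sum_jp_jF_j\Big)\ge\sum_jp_j\mathcal R(F_j).\tag{2.2}$$

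For a given rule, the best accuracy that can be guaranteed is

$$r(n,N):=\sup_{S,\Omega,\phi}\ \inf_{\hat x}\ \sup_P\ \mathbb E[f(\hat x)-v].$$

Here $(S,\Omega,\phi)$ satisfies (A1)–(A2), and $\hat x\in S$ is a function of $N$ independent observations from $P$. Randomizing $\hat x$ does not help, because $f$ is convex.

**Definition 2.2** A *gamble* is a finitely valued random vector $(Y,A,B)$ with $0\le Y-A\le Y+A\le1$ and $0\le B\le1$. Its *outcome* is $Y-\xi A$, where $\xi=\pm1$ and $\mathbb E[\xi|Y,A,B]=B$. We set

$$\Delta(\tau):=\sup\big\{\mathcal R(Y)-\mathcal R(Y-\xi A):\ \mathbb EB^2\le\tau\big\}.\tag{2.3}$$

Thus $A$ is the stake and $B$ is the bias supplied by the hint. By (2.1), $\Delta(0)=0$.

Let $h(u)$ be the value of $\mathcal R$ at the indicator of an event of probability $u$. For variables in $[0,1]$, or their laws, let

$$d(Z,Z'):=\int_0^1|\Pr(Z>t)-\Pr(Z'>t)|\,dt.$$

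**LEMMA 2.1** *For $0<\tau\le1$, $t>0$ and $Z,Z'$ with values in $[0,1]$,*

$$\tau\le h(\tau)\le2\Delta(\tau),\qquad\Delta(t)\le\lceil t/\tau\rceil\Delta(\tau),\tag{2.4}$$

$$|\mathcal R(Z)-\mathcal R(Z')|\le h(\tau)\big(1+d(Z,Z')/\tau\big).\tag{2.5}$$

*Proof* The density 1 is admissible, so $h(\tau)\ge\tau$. Taking for $B$ an indicator of probability $\tau$, and $Y=A=B/2$, gives outcome zero. Hence $\Delta(\tau)\ge h(\tau)/2$.

Given a gamble with $\mathbb EB^2\le t$, let $k:=\lceil t/\tau\rceil$ and let $J$ be independent and uniform on $\{1,\dots,k\}$. Then $Y_j:=Y-\xi A1_{J\le j}$ has the law of the outcome of $(Y_{j-1},A1_{J=j},B1_{J=j})$. Therefore $\mathcal R(Y_{j-1})-\mathcal R(Y_j)\le\Delta(\tau)$, and summation completes (2.4).

For (2.5), couple the variables so that $V:=|Z-Z'|$ has mean $d(Z,Z')$, and put $s:=\tau/(\tau+\mathbb EV)$. Then $sV$ is a conditional expectation of an indicator of probability at most $\tau$. By (2.1), $s\mathcal R(V)\le h(\tau)$, and sublinearity gives the claim. ■

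From now on $N\ge n$ and

$$\tau:=n/N,\qquad\kappa:=1+\ln(N/n).$$

**PROPOSITION 2.1** *For every law invariant rule,*

$$r(n,N)\ge\frac{c\,\Delta(\tau)}{\kappa}\qquad\text{and}\qquad r(n,N)\ge\frac{c\,h(u)}{\sqrt{uN}}\quad\text{for }1/N\le u\le1.\tag{2.6}$$

*For rules of divergence type, $r(n,N)\ge\Delta(\tau)/32$.*

*Proof* We use Le Cam's inequality $\sum\min(p,q)\ge\frac12(\sum\sqrt{pq})^2$. If two laws have affinity $\sum\sqrt{pq}\ge1-1/(2N)$, their $N$-fold products have affinity at least $1/2$, and hence overlap $\sum\min(p,q)\ge1/8$.

Take a gamble with $\mathbb EB^2\le\tau/2$ and positive gain, and let $G(a):=\mathcal R(Y-a\xi A)$. This function is convex. Multiplying $A$ by a minimizer of $G$ on $[0,1]$ does not decrease the gain $\gamma:=G(0)-G(1)$. So we may assume that $G$ is nonincreasing on $[-1,1]$.

Let $S:=[-1,1]^n$ with the norm $\|x\|_\infty/2$. For $a\in(0,1]$ put

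$$\omega:=(j,Y,A,B,s),\qquad\phi(x,\omega):=Y-a\,x_jsA.$$

For $\theta\in\{\pm1\}^n$, let $P_\theta$ make $j$ uniform on $\{1,\dots,n\}$ and independent of the gamble, and give the sign $s$ conditional mean $\theta_jB$. Assumptions (A1)–(A2) hold, and under $P_\theta$ we have $v\le f(\theta)=G(a)$.

Changing one coordinate of $\theta$ gives affinity

$$1-n^{-1}\mathbb E\big[1-\sqrt{1-B^2}\big]\ge1-1/(2N).$$

Thus, for uniformly random $\theta$ and any estimator,

$$\Pr(\hat x_j\theta_j\le0)\ge1/16,\qquad\mathbb E[\hat x_j\theta_j]\le7/8.$$

For a rule of divergence type take $a=1$. By (2.2), $f(x)\ge n^{-1}\sum_jG(x_j\theta_j)$, so the expected error is at least $\gamma/16$. It remains to use $\Delta(\tau/2)\ge\Delta(\tau)/2$.

For a general rule, (2.1) gives $f(x)\ge G(an^{-1}\sum_jx_j\theta_j)$. Jensen's inequality then yields $r(n,N)\ge G(7a/8)-G(a)$. Choose $k\le C\kappa$ with $(7/8)^k\le\tau/8$ and add these inequalities for $a=(7/8)^i$, $0\le i<k$. As $G$ is 1-Lipschitz, we get $k\,r(n,N)\ge\gamma-\tau/8$. Taking the supremum over gambles and using (2.4), we find $k\,r(n,N)\ge\Delta(\tau)/4$.

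Finally, Bernoulli laws with parameters $\sin^2\alpha$ and $\sin^2\alpha'$ have affinity $\cos(\alpha-\alpha')$. Divide $[0,\arcsin\sqrt u]$ into at most $3\sqrt{uN}$ steps of length at most $N^{-1/2}$. Some step gives parameters $u_0<u_1$ with

$$\delta:=h(u_1)-h(u_0)\ge h(u)/(3\sqrt{uN}).$$

On the segment $S=[0,1]$, with $\omega\in\{0,1\}$, take $\phi(x,\omega):=x\omega+(1-x)(h(u_0)+h(u_1))/2$. The errors under the two laws are $x\delta/2$ and $(1-x)\delta/2$. By the overlap bound, one of them has expectation at least $\delta/32$. ■

**Remark 2.1** In proving upper bounds we may take $\Omega$ finite. Indeed, the functions on $S$ allowed by (A2) form a compact set in the uniform norm. Rounding $\phi(\cdot,\omega)$ to a finite $\eta$-net of this set changes all true and empirical objectives by at most $\eta$. Our bounds do not depend on $|\Omega|$, so we can let $\eta\to0$.

We will also use the minimax theorem in the following form [11]. Minimum and supremum can be interchanged if the function is convex and continuous in the minimizing variable, on a compact convex set, and concave in the maximizing variable, on a convex set.

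## 3 SAMPLE AVERAGE APPROXIMATION

In this section the rule is of divergence type. Let $\hat P$ be the empirical measure and $\hat f$ the objective of (1.1) with $\hat P$ in place of $P$. Let $\hat x_N$ be any measurable minimizer of $\hat f$, and $\hat v_N$ the minimum. We write $Pu$ for the integral of $u$, $\|u\|$ for its $L^2(P)$ norm, and $X(u):=Pu-\hat Pu$.

For $L\ge1$, adding the constraint $\zeta\le L$ gives another rule of divergence type. We denote the corresponding objects by $\mathcal R^L$, $f^L$, $v^L$, and put

$$M_L:=\sup\{(\mathbb E\zeta^2)^{1/2}:\ \zeta\le L\text{ admissible}\}\le\sqrt L.$$

For a function $\psi$ on $[0,1]$ let $\psi^*(s):=\max_{0\le z\le1}\{sz-\psi(z)\}$. Let $\Psi_L$ be the set of convex, nondecreasing, $L$-Lipschitz functions $\psi$ such that $\mathbb E\psi^*(\zeta)\le0$ for all admissible $\zeta\le L$.

**LEMMA 3.1** *For $Z$ with values in $[0,1]$,*

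$$\mathcal R^L(Z)=\min_{\psi\in\Psi_L}\mathbb E\psi(Z).\tag{3.1}$$

*If $L\ge h(\tau)/\tau$, then $\mathcal R(Z)\le\mathcal R^L(Z)+h(\tau)$.*

*Proof* Fix a law $\nu$ on $[0,L]$. The largest value of $\mathbb E[\zeta Z]$ over couplings with $\zeta\sim\nu$ equals the minimum of $\mathbb E\psi(Z)+\int\psi^*d\nu$ over convex, nondecreasing, $L$-Lipschitz $\psi$ with $\psi(0)=0$. One inequality is Fenchel's. For the other, the comonotone coupling is supported on the subdifferential of such a $\psi$.

These functions form a compact convex set, and the admissible laws form a convex set. Apply the minimax theorem, and add the constant $\sup_\nu\int\psi^*d\nu$ to the minimizer. This gives a function in $\Psi_L$ attaining (3.1). By Fenchel's inequality no function in $\Psi_L$ gives a smaller value.

For the last assertion, work on an atomless space. Let $\mathcal E$ be an event of probability $\tau$ on which an admissible $\zeta$ takes its largest values. We have $\mathbb E[\zeta1_{\mathcal E}]\le h(\tau)$. So averaging $\zeta$ over $\mathcal E$ gives an admissible density bounded by $h(\tau)/\tau$, and lowers $\mathbb E[\zeta Z]$ by at most $h(\tau)$. ■

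The next lemma turns a failure of monotonicity into a gamble.

**LEMMA 3.2** *Let $P$ be a positive distribution on $\Omega=\{1,\dots,m\}$ and let $Z:\Omega\to[0,1]$. There are a nondecreasing $U:\Omega\to[0,1]$ and an exchangeable pair $(\omega,\omega')$ with marginals $P$ such that, almost surely,*

$$(\omega-\omega')(Z(\omega)-Z(\omega'))\le0,\qquad|Z(\omega)-U(\omega)|\le|Z(\omega)-Z(\omega')|.$$

*Proof* Give each point $i$ a stock $P(i)$. Call $(i,j)$ an inversion, of size $Z(i)-Z(j)$, if $i<j$ and $Z(i)>Z(j)$. Process the inversions from largest to smallest. At each step assign to both $(i,j)$ and $(j,i)$ a probability equal to the smaller of the two remaining stocks, and subtract it from both stocks. At the end assign what remains at $i$ to $(i,i)$. This defines the pair and gives the first inequality.

Let $\alpha(i)$ be the size of the inversion at which the stock of $i$ runs out, and zero if it never does. Then $\alpha(\omega)\le|Z(\omega)-Z(\omega')|$ almost surely. Once an inversion has been processed, one of its two stocks is empty. Hence $Z(i)-Z(j)\le\alpha(i)+\alpha(j)$ for all $i\le j$. It follows that

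$$U(j):=\max_{i\le j}\,(Z(i)-\alpha(i))_+$$

satisfies $|Z-U|\le\alpha$. ■

**LEMMA 3.3** *Let $\mathcal H$ be a class of functions with values in $[0,1]$. Suppose that for each $\delta\in(0,1]$ it has a uniform $\delta$-net of at most $\exp(k\delta^{-1/2})$ elements. Then*

$$\mathbb E\sup_{H\in\mathcal H}\big(\tfrac12PH-\hat PH\big)\le Ck/N.$$

*Proof* Put $H_0:=0$ and $H_j:=(\tilde H_j-2^{-j})_+$, where $\tilde H_j$ is a net point within $2^{-j}$ of $H$. Then $0\le H_j\le H\le H_j+2^{1-j}$. The increments $u_j:=H_j-H_{j-1}$ satisfy $|u_j|\le\min(H,2^{2-j})$ and range over at most $\exp(2k2^{j/2})$ functions.

If $\lambda>0$ and $|\lambda u|\le1$, the bound $e^y\le1+y+y^2$ for $|y|\le1$ gives

$$\mathbb E\exp\{\lambda N(X(u)-\lambda Pu^2)\}\le1.$$

Take $\lambda_j:=2^{3j/4}/48$. Then

$$\mathbb E\max_{u_j}\big(X(u_j)-\lambda_jPu_j^2\big)\le\frac{2k2^{j/2}}{\lambda_jN}=\frac{96k\,2^{-j/4}}{N}.$$

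Also $\sum_{j\ge1}\lambda_jPu_j^2\le PH\sum_{j\ge1}2^{-j/4}/12\le\frac12PH$. Summation over $j$ bounds $X(H)-\frac12PH$, which is the quantity in the statement. ■

**PROPOSITION 3.1** *Suppose that $a\ge0$, $b\ge L\ge1$, and that every gamble satisfies*

$$\mathcal R^L(Y)-\mathcal R^{2L}(Y-\xi A)\le a+b\,\mathbb EB^2.\tag{3.2}$$

*Then, for every $P$,*

$$\mathbb E\sup_{x\in S}\Big\{\tfrac14\big(f^L(x)-v^L\big)-\big(\hat f(x)-v^L\big)\Big\}\le C\Big(a+b\tau+\frac{M_L}{\sqrt N}\Big).\tag{3.3}$$

*Proof* We may assume that $\Omega$ is finite and $P$ is positive. The problem with objective $f^L$ has a saddle point $(\bar x,\bar\zeta)$. Thus $\bar\zeta\le L$ is admissible and $\bar x$ minimizes $P[\bar\zeta Z_x]$, with value $v^L$. Number the points of $\Omega$ so that $\bar\zeta$ is nondecreasing.

Extend each $\phi(\cdot,\omega)$ to a convex 1-Lipschitz function on $\mathbb R^n$. The optimality condition at $\bar x$ and the sum rule for subdifferentials give tangent minorants $\ell_x(\omega)$, affine and 1-Lipschitz in $x$, such that

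$$0\le Z_x-\ell_x\le2,\qquad P[\bar\zeta\ell_x]\ge v^L\qquad(x\in S).$$

Put $\varepsilon_x:=f^{2L}(x)-v^L$. Then

$$f^{2L}(x)-P[\bar\zeta Z_x]\le\varepsilon_x,\qquad P[\bar\zeta(Z_x-\ell_x)]\le\varepsilon_x.\tag{3.4}$$

*Step 1.* We show that for each $x$ there is a nondecreasing $U:\Omega\to[0,1]$ with

$$\|\bar\zeta(\ell_x-U)\|\le8\sqrt{b(a+\varepsilon_x)}.\tag{3.5}$$

Apply Lemma 3.2 to $Z:=Z_x$, and let a prime denote evaluation at $\omega'$. By exchangeability,

$$\mathbb E[\bar\zeta(Z'-Z)]=-\tfrac12\mathbb E[(\bar\zeta-\bar\zeta')(Z-Z')]\ge0.\tag{3.6}$$

Choose $\psi\in\Psi_{2L}$ with $\mathbb E\psi(Z)=f^{2L}(x)$, and let $D:=|\psi(Z)-\psi(Z')|\le2L$. Consider the gamble

$$Y:=\frac{Z+Z'}2,\qquad A:=\frac{|Z-Z'|}2,\qquad B:=\frac D{4b}.$$

By (3.4) and (3.6), $\mathcal R^L(Y)\ge\mathbb E[\bar\zeta Y]\ge f^{2L}(x)-\varepsilon_x$. By (3.1),

$$\mathcal R^{2L}(Y-\xi A)\le\mathbb E\psi(Y-\xi A)=f^{2L}(x)-\tfrac12\mathbb E[BD].$$

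Substitution in (3.2) gives $\mathbb ED^2\le16b(a+\varepsilon_x)$.

Now let $\Gamma(z):=\psi(z)+\psi^*(\bar\zeta)-\bar\zeta z$. This function has minimum zero on $[0,1]$ and is $2L$-Lipschitz, so $0\le\Gamma\le2L$. By (3.4) and (3.6), $\mathbb E\Gamma(Z')\le\mathbb E\Gamma(Z)\le\varepsilon_x$. Hence $\mathbb E(\Gamma(Z)-\Gamma(Z'))^2\le4L\varepsilon_x$. Moreover,

$$\bar\zeta|Z-U|\le\bar\zeta|Z-Z'|\le D+|\Gamma(Z)-\Gamma(Z')|,$$

and $\|\bar\zeta(Z-\ell_x)\|^2\le2L\varepsilon_x$ by (3.4). The triangle inequality gives (3.5).

*Step 2.* We bound the sampling error of the affine part. Write $M:=M_L$, and let $W$ be the supremum of $|X(\bar\zeta U)|$ over nondecreasing $U:\Omega\to[0,1]$. It is attained at the indicator of an upper interval. Symmetrization, followed by Doob's $L^2$ inequality along the ordered sample, gives $\mathbb EW\le4M/\sqrt N$.

Mark the points at which the cumulative mass of the measure $\bar\zeta^2P$ first reaches $jM^2/n$, for $j=1,\dots,n$. These points and the gaps they leave divide $\Omega$ into at most $2n+1$ intervals. Each interval is a single point or has mass at most $M^2/n$. Replace $U$ by its minimum on each interval, and call the result $U_0$. The oscillations of $U$ on the intervals add up to at most 1, so

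$$\|\bar\zeta(U-U_0)\|\le M/\sqrt n.$$

All the functions $\bar\zeta(\ell_x-U_0)$ lie in one linear space of dimension at most $3n+2$, which does not depend on the sample. Let $\Theta$ be the norm of the functional $X$ on that space. Expansion in an orthonormal basis gives $\mathbb E\Theta^2\le(3n+2)/N\le5\tau$. By (3.5),

$$X(\bar\zeta\ell_x)\le\Theta\Big(8\sqrt{b(a+\varepsilon_x)}+\frac M{\sqrt n}\Big)+W\le\frac{\varepsilon_x}4+T_1,\tag{3.7}$$

where $T_1:=a/4+64b\Theta^2+\Theta M/\sqrt n+W$. Thus $\mathbb ET_1\le C(a+b\tau+M/\sqrt N)$.

*Step 3.* For $x\in S$ and $\psi\in\Psi_{2L}$ define

$$H_{x,\psi}:=\psi(Z_x)+\psi^*(\bar\zeta)-\bar\zeta\ell_x\in[0,4L].$$

This function is unchanged when a constant is added to $\psi$. In the uniform norm it is $3L$-Lipschitz in $x$ and 2-Lipschitz in $\psi$. The set $S$ has $\delta$-nets of size $(3/\delta)^n$. Convex 1-Lipschitz functions on $[0,1]$ that vanish at zero have uniform $\delta$-nets of size $\exp(C\delta^{-1/2})$ [6]. So Lemma 3.3 applies to $H_{x,\psi}/(4L)$ with $k=Cn$, and

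$$T_2:=\sup_{x,\psi}\big(\tfrac12PH_{x,\psi}-\hat PH_{x,\psi}\big)\quad\text{satisfies}\quad\mathbb ET_2\le CL\tau.$$

Since $\psi^*$ is convex with slopes in $[0,1]$, we have $\psi^*(\bar\zeta)-\psi^*(0)=\bar\zeta U$ for some nondecreasing $U:\Omega\to[0,1]$. Therefore $|X(\psi^*(\bar\zeta))|\le W$.

Given $x$ and the sample, let $\psi\in\Psi_{2L}$ minimize $\hat P\psi(Z_x)$. By (3.1) and (3.7),

$$\begin{aligned}\hat f(x)-v^L&\ge\hat PH_{x,\psi}-\hat P\psi^*(\bar\zeta)+\hat P[\bar\zeta\ell_x]-v^L\\&\ge\tfrac12PH_{x,\psi}-P\psi^*(\bar\zeta)+\big(P[\bar\zeta\ell_x]-v^L\big)-\tfrac14\varepsilon_x-T_1-T_2-W.\end{aligned}$$

The three numbers $PH_{x,\psi}$, $-P\psi^*(\bar\zeta)$ and $P[\bar\zeta\ell_x]-v^L$ are nonnegative. Their sum is $P\psi(Z_x)-v^L\ge\varepsilon_x$. Consequently

$$\hat f(x)-v^L\ge\tfrac14\varepsilon_x-T_1-T_2-W.$$

As $\varepsilon_x\ge f^L(x)-v^L$, this proves (3.3). ■

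Propositions 2.1 and 3.1 lead to our main result.

**THEOREM 3.1** *Suppose that* (A1)–(A2) *hold, the rule is of divergence type and $N\ge n$. Put $L:=h(\tau)/\tau$. Then:*

(a) *For every $P$, both $\mathbb E[f(\hat x_N)-v]$ and $v-\mathbb E\hat v_N$ lie between $0$ and*

$$C\big(\Delta(\tau)+M_LN^{-1/2}\big).$$

(b) *The optimal accuracy satisfies*

$$r(n,N)\ge c\big(\Delta(\tau)+\max\{1,M_L\kappa^{-1/2}\}N^{-1/2}\big).$$

(c) *If $N\le n^2$, then $\Delta(n/N)/32\le r(n,N)\le C\Delta(n/N)$.*

(d) *If $\mathbb E\zeta^2\le M^2$ for all admissible $\zeta$, then $r(n,N)$ is of order $\Delta(n/N)+N^{-1/2}$ for all $N\ge n$, with constants depending only on $M$.*

*In* (c) *and* (d) *the upper bound is attained by SAA.*

*Proof* By Lemma 3.1 and (2.4), condition (3.2) holds with $a=3\Delta(\tau)$ and $b=2\Delta(\tau)/\tau\ge L$. Also $0\le f-f^L\le2\Delta(\tau)$. By (2.2) and Remark 2.1, $\mathbb E\hat f(x)\le f(x)$ for each $x$, and hence $\mathbb E\hat v_N\le v$. Evaluating (3.3) at $\hat x_N$ now gives both bounds in (a).

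Let $Q:=\sup_{\tau\le u\le1}h(u)/\sqrt u\ge1$. The decreasing rearrangement of an admissible density is at most $h(u)/u$ at the point $u$. Therefore

$$M_L^2\le\tau L^2+\int_\tau^1\frac{h(u)^2}{u^2}\,du\le\kappa Q^2,\tag{3.8}$$

and (b) follows from Proposition 2.1.

If $N\le n^2$, then $1/n\le\tau\le h(\tau)$. So $M_LN^{-1/2}\le\sqrt{h(\tau)/n}\le h(\tau)\le2\Delta(\tau)$, which together with Proposition 2.1 gives (c). Assertion (d) follows from (a) and (b). ■

**Remark 3.1** Part (a) also bounds the bias of the statistical lower bound $\hat v_N$. This is the analogue, for the present sets, of the bound discussed in [18, Section 4].

## 4 ARBITRARY LAW INVARIANT RULES

For a general rule, neither (2.2) nor the representation (3.1) is available. In this section we show that $\Delta$ still determines the optimal accuracy in high dimensions. The estimator comes from an existence argument, and we make no claim about SAA here.

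By Remark 2.1 we take $\Omega$ finite, and we write $f_P$ for the objective under $P$. Let $S_0$ be a $\tau$-net of $S$ with $\ln|S_0|\le Cn\kappa$, and let $x_P$ minimize $f_P$ over $S_0$. For a law $F$ on $[0,1]$, let $\mathcal P_F$ be the set of those $P$ under which the law of $Z_{x_P}$ is within $\tau$ of $F$ in the distance $d$.

**PROPOSITION 4.1** *Suppose that $2\le N\le n^{3/2}$, and let $m:=\lfloor N/2\rfloor$. For every $F$ there is an estimator $\hat x_F$, based on $m$ observations, such that*

$$\mathbb Ef_P(\hat x_F)\le\mathcal R(F)+C\kappa\Delta(\tau)\qquad\text{for all }P\in\mathcal P_F.$$

*Proof* The estimators form the compact convex set $S^{\Omega^m}$, on which the expected objective is convex and continuous. By the minimax theorem it suffices to prove the bound on average, with $P$ drawn from a known finitely supported prior on $\mathcal P_F$.

Given the first $i$ observations, $0\le i<m$, let $\pi_i$ be the posterior law of $x_P$ and $P_i$ the predictive law of $\omega_{i+1}$. Let $q_{i,\omega}$ be the posterior law of $x_P$ after also observing $\omega_{i+1}=\omega$. Define

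$$\tilde x:=\frac1m\sum_i\sum_x\pi_i(x)\,x,\qquad V_i:=\sum_x\pi_i(x)Z_x,$$

$$I:=\frac1m\sum_i\sum_\omega P_i(\omega)\,\mathrm{KL}(q_{i,\omega}\|\pi_i).$$

The chain rule for mutual information gives $\mathbb EI\le m^{-1}\ln|S_0|\le C\kappa\tau$.

Let $F_1$ be the average over $i$ of the laws of $V_i$ under $P$, and $F_2$ the average of their laws under $P_i$. By convexity and (2.1), $f_P(\tilde x)\le\mathcal R(F_1)$.

For each $t$, the tail probabilities of both $F_1$ and $F_2$ differ from $m^{-1}\sum_i1\{V_i(\omega_{i+1})>t\}$ by an average of martingale differences with variances at most $1/4$. In the first case the filtration includes $P$, and in the second it does not. Hence $\mathbb Ed(F_1,F_2)\le m^{-1/2}\le C\tau$. By (2.5),

$$\mathbb Ef_P(\tilde x)\le\mathbb E\mathcal R(F_2)+Ch(\tau).\tag{4.1}$$

Now fix the sample. Draw $i$ uniformly, then draw $\omega\sim P_i$ and $x,x'\sim\pi_i$ independently. Let $\eta:=q_{i,\omega}/\pi_i-1$, and let $\eta_0$ be $\eta$ clipped to $[-\frac12,\frac12]$. Consider the gamble

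$$Y:=\frac{Z_x(\omega)+Z_{x'}(\omega)}2,\qquad A:=\frac{|Z_x(\omega)-Z_{x'}(\omega)|}2,\qquad B:=|\eta_0(x)-\eta_0(x')|.$$

Since $\mathbb E[Y|i,\omega]=V_i(\omega)$, we have $\mathcal R(F_2)\le\mathcal R(Y)$. The elementary inequality

$$\eta_0^2+|\eta-\eta_0|\le C\big[(1+\eta)\ln(1+\eta)-\eta\big],\qquad\eta\ge-1,\tag{4.2}$$

shows that $\mathbb EB^2\le CI$.

Let $y$ equal $x$ with probability $(1+\eta_0(x)-\eta_0(x'))/2$, and $x'$ otherwise. The outcome $Y-\xi A$ is stochastically no larger than $Z_y(\omega)$. Given $(i,\omega)$, the point $y$ has density $1+\eta_0-\pi_i\eta_0$ with respect to $\pi_i$. Its law is therefore within $\pi_i|\eta-\eta_0|$ of $q_{i,\omega}$ in total variation.

If $y$ had exactly the law $q_{i,\omega}$, then the law of $Z_y(\omega)$ would be a mixture, over $P\in\mathcal P_F$, of the laws of $Z_{x_P}$ under $P$. Such a mixture is within $\tau$ of $F$. By (4.2), the actual law of $Z_y(\omega)$ is within $\tau+CI$ of $F$. Lemma 2.1 now gives

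$$\mathcal R(F_2)\le\Delta(CI)+\mathcal R(F)+h(\tau)(2+CI/\tau)\le\mathcal R(F)+C(1+I/\tau)\Delta(\tau).$$

Take expectations and use (4.1). ■

**THEOREM 4.1** *Under* (A1)–(A2), *for every law invariant rule and $n\le N\le n^{3/2}$,*

$$\frac{c\,\Delta(n/N)}{1+\ln(N/n)}\le r(n,N)\le C\big(1+\ln(N/n)\big)\,\Delta(n/N).$$

*Proof* The lower bound is in Proposition 2.1, and the upper bound is trivial for $N=1$. Rounding distribution functions to monotone lattice paths gives a $\tau$-net $\mathcal N$, in the distance $d$, of all laws on $[0,1]$, with $\ln|\mathcal N|\le C/\tau$. Compute the points $\hat x_F$, $F\in\mathcal N$, from $m$ observations. Among them, select one minimizing the empirical objective of $m$ further observations.

For a fixed decision, the distance $d$ between the empirical and true laws of its loss has mean at most $m^{-1/2}$. It changes by at most $1/m$ when one observation changes. By the bounded differences inequality, its maximum over the candidates has mean at most $C(\tau N)^{-1/2}$. This is at most $C\tau$, because $N\tau^3\ge1$. By (2.5), the selection costs at most $Ch(\tau)$ in expectation.

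Finally, $P\in\mathcal P_F$ for some $F\in\mathcal N$, and for this law $\mathcal R(F)\le v+\tau+2h(\tau)$. Proposition 4.1 and (2.4) complete the proof. ■

## 5 EXAMPLES AND DISCUSSION

In this section we calculate $\Delta$ for rules of divergence type. We say that a rule *improves conditioning* if $\Delta(\tau)=o(\sqrt\tau)$ as $\tau\to0$. By Theorem 3.1(c), this means that the optimal error is of smaller order than for the expected value problem when first $n\to\infty$ with $N/n$ fixed, and then $N/n\to\infty$. Constants implied by $\asymp$ and $O(\cdot)$ may depend on the rule.

### 5.1 Spectral Risk Measures

Let $g$ be continuous, concave and nondecreasing on $[0,1]$, with $g(0)=0$ and $g(1)=1$. Let $\mathcal A(P)$ consist of the measures $\mu$ with $\mu(\mathcal E)\le g(P(\mathcal E))$ for all events $\mathcal E$. This rule is of divergence type, with constraints $\mathbb E(\zeta-s)_+\le\int_0^1(g'(u)-s)_+du$ for $s\ge0$. It has $h=g$ and

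$$\mathcal R(Z)=\int_0^1g(\Pr(Z>t))\,dt.$$

**PROPOSITION 5.1** *For this rule,*

$$\Delta(\tau)=\max\Big\{\frac{g(u-p)+g(u+p)}2-g(u-p\beta)\Big\},\tag{5.1}$$

*where the maximum is over $0\le p\le\min(u,1-u)$ and $0\le\beta\le1$ with $2p\beta^2\le\tau$.*

*Proof* Let $(Y,A,B)$ equal $(1,0,0)$ with probability $u-p$, equal $(\frac12,\frac12,\beta)$ with probability $2p$, and vanish otherwise. Its gain is the expression in braces.

Conversely, every gamble satisfies $\mathcal R(Y)\le\frac12\mathcal R(Y-A)+\frac12\mathcal R(Y+A)$. For fixed $t$ define $u\pm p:=\Pr(Y\pm A>t)$. Let $\beta$ be the conditional mean of $B$ on the event $\{Y-A\le t<Y+A\}$, and zero if $p=0$. Then $2p\beta^2\le\mathbb EB^2$ and $\Pr(Y-\xi A>t)=u-p\beta$. Integration over $t$ gives the upper bound. ■

For the expected value, $g(u)=u$ and $\Delta(\tau)=\sqrt\tau/2$. Whenever $g$ is affine with positive slope on an interval, fixing $u$ and $p$ in (5.1) shows that conditioning is not improved. This applies to conditional value-at-risk.

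There is also a limit to the improvement. Take $u\in(0,1)$ at which $g'(u)>0$ and $g$ has a second order expansion. With $2p\beta^2=\tau$, the expression in (5.1) is at least $g'(u)\sqrt{p\tau/2}-O(p^2)$. Taking for $p$ a small multiple of $\tau^{1/3}$, we obtain

$$\liminf_{\tau\to0}\tau^{-2/3}\Delta(\tau)>0\qquad\text{for every }g.\tag{5.2}$$

If $g$ is Lipschitz and strongly concave, the same expression is at most $g'(0)\sqrt{p\tau}-\lambda p^2$ for some $\lambda>0$, and this is $O(\tau^{2/3})$. By Theorem 3.1(d),

$$r(n,N)\asymp(n/N)^{2/3}+N^{-1/2},\qquad N\ge n.\tag{5.3}$$

An example is the mean–Gini criterion $\mathbb EZ+\frac\rho2\mathbb E|Z-Z'|$, where $Z'$ is an independent copy of $Z$ and $0<\rho\le1$. It corresponds to $g(u)=u+\rho u(1-u)$. For fixed $\rho$ and small $\varepsilon$, the required sample size is of order $n\varepsilon^{-3/2}+\varepsilon^{-2}$, against $n\varepsilon^{-2}$ for $\rho=0$.

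Now let $g(u)=u^\alpha$ with $0<\alpha<1$. The expression in (5.1) is at most $\tau^\alpha$ if $u\le\tau$. For $u\ge\tau$ it is at most

$$u^{\alpha-1}\sqrt{p\tau}-\tfrac18\alpha(1-\alpha)u^{\alpha-2}p^2=O(u^{\alpha-2/3}\tau^{2/3}).$$

With (2.4) and (5.2) this gives $\Delta(\tau)\asymp\tau^{\min(\alpha,2/3)}$. Conditioning is thus worsened for $\alpha<1/2$ and improved for $\alpha>1/2$, and the exponent stops increasing at $\alpha=2/3$.

### 5.2 Divergence Balls

Consider a single constraint $\mathbb E\Phi(\zeta)\le\rho$, where $\rho>0$ and $\Phi$ is finite on $(0,\infty)$. After subtracting a tangent at 1 we may assume $\Phi\ge0$. Put

$$J(s,\beta):=\frac{1+\beta}2\Phi\Big(\frac s{1+\beta}\Big)+\frac{1-\beta}2\Phi\Big(\frac s{1-\beta}\Big)-\Phi(s)\ge0,$$

with $J(0,\beta):=0$. This is the additional divergence needed to cancel a bias $\beta$.

**LEMMA 5.1** *Given a gamble, let an admissible $\zeta$ and an event $\mathcal E\subset\{B\le\frac12\}$ be determined by $(Y,A,B)$. There is an admissible $\zeta_1\le2\max\zeta$ such that*

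$$\mathbb E[\zeta Y]-\mathbb E[\zeta_1(Y-\xi A)]\le\tfrac12\mathbb E[\zeta B1_{\mathcal E^c}]+\rho^{-1}\mathbb E[J(\zeta,B)1_{\mathcal E}].$$

*Proof* Let $\zeta_0:=\zeta/(1+\xi B1_{\mathcal E})$ and $j:=\mathbb E[J(\zeta,B)1_{\mathcal E}]$. Conditioning on the gamble gives $\mathbb E\zeta_0=1$, $\mathbb E\Phi(\zeta_0)\le\rho+j$ and

$$\mathbb E[\zeta_0(Y-\xi A)]=\mathbb E[\zeta Y]-\mathbb E[\zeta AB1_{\mathcal E^c}].$$

The density $\zeta_1:=(\rho\zeta_0+j)/(\rho+j)$ is admissible by convexity. Passing from $\zeta_0$ to $\zeta_1$ loses at most $j/\rho$, and $A\le\frac12$. ■

**THEOREM 5.1** *Let $\Phi$ be finite, convex and continuous on $[0,\infty)$, with $\Phi(1)=0$, and let $\rho>0$. The ball improves conditioning if and only if $\Phi$ is differentiable on $(0,\infty)$ and $\Phi(s)/s^2\to\infty$ as $s\to\infty$.*

*Proof* Suppose that both conditions hold. The function $\Xi(s):=\Phi(s)-s\Phi'(s)$ extends continuously to $s=0$, and

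$$\frac{\partial J}{\partial\beta}(s,\beta)=\frac12\Big[\Xi\Big(\frac s{1+\beta}\Big)-\Xi\Big(\frac s{1-\beta}\Big)\Big].$$

So for any $k$ and $\delta>0$ there is $\beta_0\in(0,\frac12]$ such that $J(s,\beta)\le\delta\beta$ for $s\le k$ and $\beta\le\beta_0$. Apply Lemma 5.1 with $\mathcal E:=\{\zeta\le k,\ B\le\beta_0\}$. The Cauchy–Schwarz inequality gives

$$\Delta(\tau)\le\Big(\tau\rho\sup_{s>k}\frac{s^2}{\Phi(s)}\Big)^{1/2}+\frac{k\tau}{\beta_0}+\frac{\delta\sqrt\tau}\rho.$$

Divide by $\sqrt\tau$ and let $\tau\to0$, then $\delta\to0$, then $k\to\infty$. This proves sufficiency.

Suppose next that $\Phi(s_i)\le Ks_i^2$ for some $K>0$ and a sequence $s_i\to\infty$. Put $u_i:=\rho/(2Ks_i^2)$. The density that equals $s_i$ with probability $u_i$, and is constant otherwise, is admissible for large $i$. Hence $2\Delta(u_i)\ge h(u_i)\ge u_is_i=\sqrt{\rho u_i/(2K)}$, and conditioning is not improved.

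Finally, suppose that $\Phi$ is superquadratic but $\partial\Phi(s_0)$ has length $2\delta>0$ for some $s_0>0$. There is a positive, finitely valued density $\zeta$ with $\mathbb E\Phi(\zeta)=\rho$ and $p:=\Pr(\zeta=s_0)>0$. To construct it, give $s_0$ a small probability and put the remaining mass at one point $s_1$ near 1. Then split the latter mass between $s_1/2$ and an increasing value, preserving its mean, until the constraint becomes active.

Let $w$ be the midpoint of $\partial\Phi(\zeta)$. For a small fixed $\lambda>0$ and $\tau\le p$, consider the gamble

$$Y:=\tfrac12+\lambda w,\qquad A:=\lambda\delta1_{\zeta=s_0},\qquad B:=\sqrt{\tau/p}\,1_{\zeta=s_0}.$$

Its outcome $Z$ lies in $\frac12+\lambda\partial\Phi(\zeta)$. For every admissible $\zeta'$ we therefore have

$$\mathbb E[(\zeta'-\zeta)Z]\le\lambda\mathbb E[\Phi(\zeta')-\Phi(\zeta)]\le0.$$

Thus $\mathcal R(Z)=\mathbb E[\zeta Z]\le\mathcal R(Y)-s_0\lambda\delta\sqrt{p\tau}$, and again conditioning is not improved. ■

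### 5.3 Problems with Bounded Worst Densities

Theorem 5.1 shows that Kullback–Leibler and $\chi^2$ balls give no improvement uniformly over all problems. They do give one on problems whose worst distributions have bounded densities.

**PROPOSITION 5.2** *Consider the ball $\mathbb E\Phi(\zeta)\le\rho$ with $\rho>0$. Suppose that:* (i) (A1)–(A2) *hold and $N\ge n$,* (ii) *for the given $P$ and every $x\in S$, the supremum in* (1.1) *is attained at a density bounded by $L$,* (iii) *$\Phi$ is twice continuously differentiable on $(0,\infty)$, and $s^2\Phi''(s)\le K\rho$ for $0<s\le2L$. Then*

$$\mathbb E[f(\hat x_N)-v]\le C\Big(\frac{(K+L)n}N+\sqrt{\frac LN}\Big).$$

*Proof* For $0<s\le L$ and $\frac12\le t\le\frac32$, the second derivative of $t\mapsto t\Phi(s/t)$ is $t^{-1}(s/t)^2\Phi''(s/t)\le2K\rho$. Hence $J(s,\beta)\le K\rho\beta^2$ for $\beta\le\frac12$. Lemma 5.1 with $\mathcal E:=\{B\le\frac12\}$ gives (3.2) with $a=0$ and $b=K+L$. By (ii), $f=f^L$. The result follows from (3.3), since $M_L\le\sqrt L$ and $\mathbb E\hat v_N\le v$. ■

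For Kullback–Leibler balls, condition (iii) holds with $K=2L/\rho$. For $\Phi(s)=(s-1)^2$, suppose that $\operatorname{Var}Z_x\ge\rho$ for all $x\in S$. Then

$$1+\sqrt{\rho/\operatorname{Var}Z_x}\,(Z_x-\mathbb EZ_x)$$

is a worst density, and it lies in $[0,2]$. The expected SAA error is therefore at most $C\big(n/(\rho N)+N^{-1/2}\big)$. For every such problem, including piecewise linear ones, of the order of $n/(\rho\varepsilon)+\varepsilon^{-2}$ observations suffice.

**Remark 5.1** Each problem is measured here by its own objective, so a smaller error in (1.1) says nothing about the expected cost under $P$. The lower bounds involving $\Delta$ use the cube, and particular geometries can allow better rates. Moment sets and transport balls are not law invariant rules and are not covered. We do not know whether the logarithmic factors in Theorem 4.1 are necessary.
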